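# Shared Gaussianization Without Spherical Harmonics: A Short Proof of the Sharp Comparison with InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a Gaussianity test control a contrastive loss at every temperature? Zhao et al. (2026) proved that the shared Gaussianization loss $\mathcal J$ bounds excess population InfoNCE by $4\cdot3^{3/4}\beta\sqrt{\mathcal J}+\log(1+\bar c_{d,\beta}\mathcal J)$, with an optimal first term. Their proof computes two kernel spectra with special functions and solves a variational problem over probability measures. We prove the same theorem, with the same constants, without either step. On aligned pairs, the Gaussianity test is a weighted average of InfoNCE's own kernel discrepancy over a random temperature, and discarding part of the average gives the kernel comparison. One application of $2xy\le x^2+y^2$ replaces the variational problem. The argument also lowers the bound on the kernel-comparison constant from $\sqrt6\,e^{4\beta}$ to $2\pi\beta e^{2\beta}$, and the exponent $2\beta$ is optimal in every dimension.

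## 1 Introduction

Population InfoNCE rewards two properties of normalized embeddings: *alignment* of paired views and *uniformity* on the sphere (Wang and Isola, 2020). *Shared Gaussianization* (SG), introduced by Zhao et al. (2026), enforces both with one test. It multiplies the midpoint of the views by a random radius and measures how far the result is from Gaussian. Their main result, Theorem 1, bounds excess InfoNCE by the SG loss at a sharp square-root rate.

Two steps account for most of that proof. The first compares the kernel induced by SG with InfoNCE's kernel $e^{\beta u^\top v}$. It uses Schoenberg's expansion, the Funk–Hecke formula, Bessel and confluent hypergeometric functions, Kummer's transformation and gamma-function inequalities. The second shows that the excess is nonnegative. It obtains a minimizing measure by weak compactness and analyzes its first variation.

We replace each step with a direct inequality. Our contributions are the following.

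- **Uniformity by reweighting** (Section 4.2). We weight the embedding law by the inverse square root of its kernel density. Nonnegativity of the excess then follows in two lines (Lemma 2).
- **Kernel comparison by mixing temperatures** (Section 4.3). The SG kernel is a positive mixture of the kernels $e^{\gamma u^\top v}$, whose discrepancies increase with $\gamma$. The comparison reduces to integrating $xe^{-x^2}$ (Proposition 1).
- **The full theorem** (Sections 4.4 and 4.5). Combined with the short centroid estimates of Zhao et al., which we reprove, these steps give Theorem 1. The same two identities recover the accompanying statement on minimizing sequences and determine the exponential growth rate of the constant.

The proof of Theorem 1 occupies Appendix A. It relies only on the exponential series, Gaussian integrals, and the inequalities of Jensen and Minkowski.

## 2 Related Work

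**Shared Gaussianization.** The theorem, and the only earlier proof we know, are due to Zhao et al. (2026). We keep their division into alignment, transfer, kernel comparison and uniformity. The alignment argument, the cosine identity behind the transfer, the Jensen upper bound on uniformity and the extremal family are also theirs. Our changes concern the kernel comparison and the lower bound, together with a small shortcut in the transfer.

**Sliced and exponential kernels.** SG uses the SIGReg statistic of Balestriero and LeCun (2025), which is a squared maximum mean discrepancy (MMD) with a hypergeometric kernel (Zimmermann et al., 2025). Sliced Gaussian kernels were computed earlier by Knop et al. (2018) and Nadjahi et al. (2020). The closest formula to ours is that of Nicollier et al. (2026), who write the sliced kernel on the sphere as an average of $e^{-s^2(1-u^\top v)}$ over $s\in[-1,1]$. We make the same calculation with SG's random radii included, so that the mixture reaches every temperature. Comparing kernels through their series coefficients is standard; see Zhang and Zhao (2011).

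**Uniformity and maximum diversity.** Wang and Isola (2020) identified the uniform law as the minimizer of InfoNCE's uniformity term. Up to sign, that term is a similarity-sensitive entropy of order one, so its minimum also follows from the maximum diversity theorem of Leinster and Roff (2019, Thm. 7.1). Their proof likewise studies an extremal measure. Our reweighting is borrowed from graph theory, where it bounds the normalized adjacency matrix (Chung, 1997) and the Randić index (Caporossi et al., 2003).

## 3 Shared Gaussianization

Fix $d\ge2$ and $\beta>0$, and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. Throughout, $P$ is the law of a pair $(U,V)$ of unit vectors with a common marginal $q$. Put

$$
C=\tfrac12(U+V),\qquad H=\tfrac12(U-V),\qquad \Delta=\mathbb E\|H\|^2=\tfrac12(1-\mathbb E\,U^\top V).
$$

Note that $\|C\|^2+\|H\|^2=1$.

**The shared loss.** Let $a\sim\sigma$, $t\sim\mathcal N(0,1)$ and $R,R'\sim\chi_d$ be independent of each other and of $(U,V)$. Write $\varphi_Z$ for the characteristic function of $Z$, and $\|F\|_{L^2}^2=\mathbb E_{a,t}|F(a,t)|^2$. The SG loss and the *lifted discrepancy* of the marginal are

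$$
\mathcal J(P)=\big\|\varphi_{RC}(ta)-e^{-t^2/2}\big\|_{L^2}^2,\qquad
D_{\rm lift}(q)=\big\|\varphi_{RU}(ta)-e^{-t^2/2}\big\|_{L^2}.
$$

**Population InfoNCE.** Let $g_q(u)=\int e^{\beta u^\top v}\,dq(v)$. The function $g_\sigma$ is a constant $\kappa=\kappa_d(\beta)\ge1$. Define

$$
\mathcal L_\beta(P)=-\beta\,\mathbb E\,U^\top V+\int\log g_q\,dq,\qquad \mathcal L^\star_\beta=-\beta+\log\kappa .
$$

Subtracting gives

$$
\mathcal L_\beta(P)-\mathcal L_\beta^\star=2\beta\Delta+\mathcal U_\beta(q),\qquad \mathcal U_\beta(q):=\int\log g_q\,dq-\log\kappa. \tag{1}
$$

**Exponential energies.** For a finite signed measure $\nu$ on the sphere, let $M_n(\nu)=\int u^{\otimes n}\,d\nu(u)$. Since $(u^\top v)^n=\langle u^{\otimes n},v^{\otimes n}\rangle$, the exponential series gives, for $\gamma\ge0$,

$$
\mathcal E_\gamma(\nu):=\iint e^{\gamma u^\top v}\,d\nu(u)\,d\nu(v)=\sum_{n\ge0}\frac{\gamma^n}{n!}\,\|M_n(\nu)\|^2\ \ge\ 0. \tag{2}
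$$

We write $D_\gamma^2(q)=\mathcal E_\gamma(q-\sigma)$ for the squared MMD at inverse temperature $\gamma$.

## 4 Population Guarantees by Direct Inequalities

By (1), we must control $\Delta$ and $\mathcal U_\beta$. The SG loss bounds $\Delta$ and $D_{\rm lift}$, while $D_\beta$ bounds $\mathcal U_\beta$. A comparison of $D_\beta$ with $D_{\rm lift}$ joins these estimates. Complete proofs are in the appendices.

### 4.1 Alignment and Transfer from the Centroid

Let $k_0=2\cdot3^{3/4}$, and define a strictly increasing function on $[0,1]$ by

$$
j(\delta)=\mathbb E_t\big[e^{-t^2}(e^{\delta t^2/2}-1)^2\big]=(3-2\delta)^{-1/2}-2(3-\delta)^{-1/2}+3^{-1/2}.
$$

**Lemma 1** (Centroid estimates; Zhao et al., 2026). *For every $P$,*

$$
\mathcal J\ge j(\Delta)\ge\Delta^2/k_0^2
\qquad\text{and}\qquad
\big|\sqrt{\mathcal J}-D_{\rm lift}(q)\big|\le\tfrac32\Delta .
$$

Both estimates come from averaging over the standard Gaussian vector $Ra$.

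### 4.2 Uniformity by Reweighting

**Lemma 2** (Uniformity bounds). *For every $q$,*

$$
0\le\mathcal U_\beta(q)\le\log\big(1+D_\beta^2(q)/\kappa\big).
$$

*Proof sketch.* The measure $g_q^{-1/2}q$ has energy at most $1$, whereas any measure of mass $m$ has energy at least $\kappa m^2$. Hence $\int g_q^{-1/2}dq\le\kappa^{-1/2}$. Jensen's inequality turns this into the lower bound, and it gives the upper bound directly.

### 4.3 The Lift as a Mixture of Temperatures

**Proposition 1** (Kernel comparison). *Let $X=R|a_1|$ and $Y=R'|a_1|$, where $a_1$ is the first coordinate of $a$. For every $q$,*

$$
D_{\rm lift}^2(q)=\mathbb E\big[e^{-(X^2+Y^2)/2}\,D_{XY}^2(q)\big]\ \ge\ \frac{e^{-2\beta}}{2\pi\beta}\,D_\beta^2(q). \tag{3}
$$

*Proof sketch.* Expanding the square in $D_{\rm lift}^2$ gives the identity. By (2), $D_\gamma^2/\gamma$ is nondecreasing in $\gamma$, so we keep only the event $X,Y\ge\sqrt\beta$. The dimension drops out because $X$ and $Y$ are half-normal for every $d$.

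Let $C^\star_{d,\beta}$ be the least constant such that $D_\beta^2\le C^\star_{d,\beta}D_{\rm lift}^2$ for all $q$. This is the constant of Zhao et al., who express it through eigenvalue ratios and bound it by $\sqrt6\,e^{4\beta}$. Proposition 1 gives

$$
C^\star_{d,\beta}\le2\pi\beta e^{2\beta}. \tag{4}
$$

This is smaller for every $\beta>0$, since $2\pi\beta\le(\pi/e)\,e^{2\beta}$.

### 4.4 The Sharp Comparison

**Theorem 1** (Sharp comparison; Zhao et al., 2026). *Set $\bar c_{d,\beta}=(1+\frac32k_0)^2\,C^\star_{d,\beta}/\kappa_d(\beta)$. This constant is finite, and every $P$ with equal marginals satisfies*

$$
0\le\mathcal L_\beta(P)-\mathcal L_\beta^\star\le2\beta k_0\sqrt{\mathcal J(P)}+\log\big(1+\bar c_{d,\beta}\,\mathcal J(P)\big). \tag{5}
$$

*There are laws $P_\delta$ with uniform marginals for which, as $\delta\downarrow0$, we have $0<\mathcal J(P_\delta)\to0$ and*

$$
\mathcal L_\beta(P_\delta)-\mathcal L_\beta^\star=(2\beta k_0+o(1))\sqrt{\mathcal J(P_\delta)}. \tag{6}
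$$

*Thus neither the exponent $\frac12$ nor the coefficient $2\beta k_0$ can be improved.*

The proof inserts the three preceding results into (1). It also gives the two refinements noted by Zhao et al. The first term of (5) may be replaced by $2\beta\,j^{-1}(\min\{\mathcal J,j(1)\})$, which equals the excess on $P_\delta$. For aligned laws, the excess is at most $(C^\star_{d,\beta}/\kappa)\,\mathcal J$.

### 4.5 Minimizing Sequences and the Size of the Constant

Zhao et al. accompany their theorem with two further facts: the objectives have the same minimizing sequences, and $\bar c_{d,\beta}\ge e^{\beta/4+o(\beta)}$ at fixed $d$. Theorem 1 uses neither. Our identities give both in stronger form.

**Proposition 2** (Stability). *For every $q$,*

$$
D_\beta^2(q)\le(1+e^{2\beta})\,\kappa\,\big(e^{\mathcal U_\beta(q)}-1\big).
$$

*Consequently, for any sequence $(P_k)$ with equal marginals, the conditions $\mathcal J(P_k)\to0$ and $\mathcal L_\beta(P_k)\to\mathcal L_\beta^\star$ are equivalent.*

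**Proposition 3** (Exact exponential rate). *For $\beta\ge1$,*

$$
C^\star_{d,\beta}\ge\beta^{-d}\big(e^{2\beta-1}-e^\beta\big).
$$

*Hence $C^\star_{d,\beta}=e^{2\beta+o(\beta)}$ and $\bar c_{d,\beta}=e^{\beta+o(\beta)}$ as $\beta\to\infty$ with $d$ fixed.*

## 5 Discussion

Identity (3) explains why one test serves every $\beta$. The radii are unbounded, so the inverse temperature $XY$ exceeds any given $\beta$ with positive probability. The factor $e^{2\beta}$ is the price of that tail, and Proposition 3 shows that discarding the rest of the mixture loses nothing on the exponential scale.

**Limitations and next steps.** Bound (4) does not evaluate $C^\star_{d,\beta}$, and the eigenvalue formulas of Zhao et al. remain the way to compute it numerically. We do not treat their separate theorems on general zonal tests and nuisance channels. The polynomial factor in the growth of $C^\star_{d,\beta}$ is left undetermined.

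# Appendix

## A Proof of the Main Theorem

### A.1 Preliminaries

We use three elementary facts.

**(F1)** $Ra\sim\mathcal N(0,I_d)$.

**(F2)** For $\theta\ge0$, $\ \mathbb E\,e^{-\theta t^2}=(1+2\theta)^{-1/2}$ and $\mathbb E\,t^4e^{-\theta t^2}=3(1+2\theta)^{-5/2}$. In particular, $\frac14\mathbb E\,t^4e^{-t^2}=k_0^{-2}$.

**(F3)** If $\mu$ has total mass $m$, then $\mathcal E_\beta(\mu)=\kappa m^2+\mathcal E_\beta(\mu-m\sigma)\ge\kappa m^2$. To see this, expand $\mathcal E_\beta(\mu-m\sigma)$ using $g_\sigma\equiv\kappa$, and apply (2).

### A.2 Proof of Lemma 1 (centroid estimates)

*Alignment.* By (F1), Jensen's inequality and $\mathbb E\|C\|^2=1-\Delta$,

$$
\mathbb E_a\varphi_{RC}(ta)-e^{-t^2/2}=\mathbb E_C\,e^{-t^2\|C\|^2/2}-e^{-t^2/2}\ \ge\ e^{-t^2/2}\big(e^{\Delta t^2/2}-1\big)\ \ge\ \tfrac12\Delta\,t^2e^{-t^2/2}.
$$

Square and average over $t$. The left side becomes at most $\mathcal J$, by Jensen's inequality in $a$. The last two expressions become $j(\Delta)$ and $\Delta^2/k_0^2$.

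*Transfer.* We have $\frac12(e^{ix^\top U}+e^{ix^\top V})=e^{ix^\top C}\cos(x^\top H)$ and $0\le1-\cos y\le y^2/2$. Taking $x=tRa$ and using the equal marginals,

$$
|\varphi_{RU}(ta)-\varphi_{RC}(ta)|\le\tfrac12\,\mathbb E_H\mathbb E_R\big[t^2(Ra^\top H)^2\big].
$$

Given $H$, the variable $Ra^\top H$ is $\mathcal N(0,\|H\|^2)$. Minkowski's inequality in $H$ and Jensen's inequality in $R$ therefore bound the $L^2$ norm by

$$
\tfrac12\,\mathbb E_H\Big(\mathbb E_{a,t,R}\big[t^4(Ra^\top H)^4\big]\Big)^{1/2}=\tfrac12\,\mathbb E_H\big(9\|H\|^4\big)^{1/2}=\tfrac32\Delta .
$$

The triangle inequality in $L^2$ finishes the proof. $\square$

### A.3 Proof of Lemma 2 (uniformity bounds)

By Jensen's inequality and (F3), $\int\log g_q\,dq\le\log\mathcal E_\beta(q)=\log(\kappa+D_\beta^2)$. This is the upper bound.

For the lower bound, put $f=g_q^{-1/2}$ and $m=\int f\,dq$. The function $f$ is positive and bounded, since $e^{-\beta}\le g_q\le e^\beta$. By (F3) and $2xy\le x^2+y^2$,

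$$
\kappa m^2\le\mathcal E_\beta(fq)\le\iint e^{\beta u^\top v}\,\frac{f(u)^2+f(v)^2}{2}\,dq(u)\,dq(v)=\int f^2g_q\,dq=1. \tag{7}
$$

Jensen's inequality now gives

$$
\int\log g_q\,dq=-2\int\log f\,dq\ \ge\ -2\log m\ \ge\ \log\kappa. \qquad\square \tag{8}
$$

### A.4 Proof of Proposition 1 (kernel comparison)

*The identity.* Let $\nu=q-\sigma$. By (F1), $\varphi_{RU}(ta)-e^{-t^2/2}=\int\mathbb E_R\,e^{itRa^\top u}\,d\nu(u)$. For fixed $x\in\mathbb R^d$, rotation invariance gives

$$
\mathbb E_{a,t}\,e^{ita^\top x}=\mathbb E_a\,e^{-(a^\top x)^2/2}=\mathbb E_a\,e^{-a_1^2\|x\|^2/2}.
$$

Expand the squared modulus in $D_{\rm lift}^2$ and apply this with $x=Ru-R'v$:

$$
D_{\rm lift}^2=\iint\mathbb E\,e^{ita^\top(Ru-R'v)}\,d\nu\,d\nu
=\mathbb E\iint e^{-\|Xu-Yv\|^2/2}\,d\nu\,d\nu
=\mathbb E\big[e^{-(X^2+Y^2)/2}D_{XY}^2\big].
$$

Fubini's theorem applies because the integrands in $(u,v)$ have modulus at most one.

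*The inequality.* Since $M_0(\nu)=0$, (2) shows that $D_\gamma^2/\gamma$ is nondecreasing in $\gamma>0$. Thus $D_{XY}^2\ge XY\,D_\beta^2/\beta$ when $X,Y\ge\sqrt\beta$, and $D_{XY}^2\ge0$ always. With $h(x)=xe^{-x^2/2}\,\mathbf 1\{x\ge\sqrt\beta\}$, we obtain

$$
D_{\rm lift}^2\ge\mathbb E[h(X)h(Y)]\;D_\beta^2/\beta .
$$

Given $a$, the variables $X$ and $Y$ are independent with the same law. By (F1), $X=|Ra_1|$ is the absolute value of a standard normal variable. Hence

$$
\mathbb E[h(X)h(Y)]=\mathbb E\big[\mathbb E[h(X)\mid a]^2\big]\ge\big(\mathbb E\,h(X)\big)^2=\frac2\pi\Big(\int_{\sqrt\beta}^\infty xe^{-x^2}dx\Big)^2=\frac{e^{-2\beta}}{2\pi}.\qquad\square
$$

### A.5 Proof of Theorem 1 (sharp comparison)

*Bounds.* The constant is finite by (4). Lemma 1 gives $\Delta\le k_0\sqrt{\mathcal J}$, and then $D_{\rm lift}\le(1+\frac32k_0)\sqrt{\mathcal J}$. By Lemma 2,

$$
0\le\mathcal U_\beta\le\log\big(1+C^\star_{d,\beta}D_{\rm lift}^2/\kappa\big)\le\log(1+\bar c_{d,\beta}\mathcal J).
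$$

Substituting in (1) proves (5). For the first refinement, bound $\Delta$ using $j(\Delta)\le\mathcal J$ instead. For the second, $U=V$ gives $\Delta=0$ and $D_{\rm lift}^2=\mathcal J$.

*Sharpness.* Let $\xi,\eta$ be the first two columns of a Haar orthogonal matrix. For $\delta\in(0,1]$, let $P_\delta$ be the law of

$$
U=\sqrt{1-\delta}\,\xi+\sqrt\delta\,\eta,\qquad V=\sqrt{1-\delta}\,\xi-\sqrt\delta\,\eta .
$$

Each view is uniform and $\Delta=\delta$, so the excess is $2\beta\delta$. By (F1), $RC\sim\mathcal N(0,(1-\delta)I_d)$, so $\mathcal J=j(\delta)$. Taylor expansion gives $j(\delta)=\delta^2/k_0^2+O(\delta^3)$, which proves (6). $\square$

## B Proofs of the Complements

### B.1 Proof of Proposition 2 (stability)

Keep $f$ and $m$ from A.3, and put $A=\mathcal E_\beta(fq-m\sigma)$ and $s^2=\int(f-m)^2dq$. Adding the gaps in the two inequalities of (7) gives

$$
1-\kappa m^2=A+\tfrac12\iint e^{\beta u^\top v}\big(f(u)-f(v)\big)^2dq\,dq\ \ge\ A+e^{-\beta}s^2 .
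$$

By (2), $\sqrt{\mathcal E_\beta}$ is a seminorm. Also $m(q-\sigma)=(fq-m\sigma)-(f-m)q$ and $\mathcal E_\beta((f-m)q)\le e^\beta s^2$. The triangle and Cauchy–Schwarz inequalities give

$$
m^2D_\beta^2\le\big(\sqrt A+e^{\beta/2}s\big)^2\le(1+e^{2\beta})(A+e^{-\beta}s^2)\le(1+e^{2\beta})(1-\kappa m^2).
$$

Divide by $m^2$ and use $m^{-2}\le\kappa e^{\mathcal U_\beta}$, which is the first inequality in (8). This proves the stated bound.

If $\mathcal J(P_k)\to0$, the excess tends to zero by (5). Conversely, suppose that the excess tends to zero. Both terms in (1) are nonnegative, so $\Delta(P_k)\to0$ and $\mathcal U_\beta(q_k)\to0$. Hence $D_\beta(q_k)\to0$, and (2) gives $M_n(q_k-\sigma)\to0$ for each $n$. By (2) and (3),

$$
D_{\rm lift}^2(q_k)=\sum_{n\ge0}b_n\|M_n(q_k-\sigma)\|^2,\qquad b_n=\frac1{n!}\,\mathbb E\big[(XY)^ne^{-(X^2+Y^2)/2}\big].
$$

Here $\sum_nb_n=\mathbb E\,e^{-(X-Y)^2/2}\le1$ and $\|M_n(q_k-\sigma)\|\le2$. Dominated convergence gives $D_{\rm lift}(q_k)\to0$, and Lemma 1 gives $\mathcal J(P_k)\to0$. $\square$

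### B.2 Proof of Proposition 3 (exact exponential rate)

By (3), the inequality

$$
\mathcal E_\beta(\nu)\le C^\star_{d,\beta}\,\mathbb E\big[e^{-(X^2+Y^2)/2}\mathcal E_{XY}(\nu)\big] \tag{9}
$$

holds for $\nu=q-\sigma$. By scaling, it holds whenever $\nu$ has mass zero and a bounded density. Both sides are double integrals of continuous kernels, so averaging over shrinking spherical caps extends (9) to every finite signed measure of mass zero.

Define $I_\ell(\gamma)$ by $e^{\gamma(z+1/z)/2}=\sum_{\ell\in\mathbb Z}I_\ell(\gamma)z^\ell$. The exponential series shows that $I_\ell=I_{-\ell}\ge0$, and setting $z=1$ gives $I_0(\beta)\le e^\beta$. For $\ell\ne0$, take $\nu=\cos(\ell\theta)\,d\theta/2\pi$ on a great circle. Then $\mathcal E_\gamma(\nu)=I_\ell(\gamma)/2$, so

$$
I_\ell(\beta)\le C^\star_{d,\beta}\,\mathbb E\big[e^{-(X^2+Y^2)/2}I_\ell(XY)\big].
$$

Let $x=2-1/\beta\in[1,2)$ and choose $z\ge1$ with $(z+1/z)/2=x$. Multiply by $z^\ell$ and sum over $\ell\ne0$. All terms are nonnegative, and $2XY\le X^2+Y^2\le R^2+R'^2$. Therefore

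$$
e^{\beta x}-e^\beta\le C^\star_{d,\beta}\,\mathbb E\,e^{xXY-(X^2+Y^2)/2}\le C^\star_{d,\beta}\,\mathbb E\,e^{(x-1)(R^2+R'^2)/2}=C^\star_{d,\beta}\,(2-x)^{-d}.
$$

This is the claimed lower bound, and with (4) it gives $C^\star_{d,\beta}=e^{2\beta+o(\beta)}$. Finally, for every $\varepsilon>0$,

$$
\sigma\{v:v_1\ge1-\varepsilon\}\,e^{(1-\varepsilon)\beta}\le\kappa\le e^\beta .
$$

Hence $\kappa=e^{\beta+o(\beta)}$ and $\bar c_{d,\beta}=e^{\beta+o(\beta)}$. $\square$
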